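\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(STEP-#1)} \emph{#2}}

\begin{document}

\begin{frontmatter}

\title{A Sharp Integral Test for Null Controllability of Stochastic Hemivariational Heat Equations with Bounded Norm-Dependent Noise}
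\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when approximate controllability of a stochastic hemivariational inequality with bounded noise can be improved to null controllability. We treat the heat equation with one localized control in the drift and a semiconcave potential whose Clarke subdifferential is bounded and vanishes superlinearly at the origin. The noise is $\rho(\norm{q})S\,dW$, where $S$ acts somewhere outside the closure of the control region. Let $\rho(r)=r^2e^{-\varphi(\log(1/r))}$ for $r\le1$ and $\rho(r)=\rho(1)$ for $r\ge1$, with $\varphi$ positive, nondecreasing, concave and Lipschitz. We prove that a nonzero state can be driven to zero almost surely with finite expected energy if and only if $\int_0^\infty\varphi(n)^{-2}dn<\infty$. For $\rho(r)=\min\{1,r^p\}$, $p\ge1$, this is possible exactly when $p>2$. For $1<p\le2$, almost sure null controls with pathwise finite energy exist, but their energy has no finite moment of any positive order. Both implications are proved for classes of multivalued noise, and they are applied to a rod regulated by a thermostat.
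\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic task of control theory is to bring a system to rest. For the deterministic heat equation this can be done exactly, in any time and from any open control region, although fast controls are exponentially expensive. In a stochastic system the noise keeps creating new errors until the final time. A control that must succeed with probability one has to repair even the errors that are very late and very unlikely. Its expected cost therefore depends on a competition between the price of a fast repair and the probability of needing one.

We study this competition for hemivariational inequalities, which describe nonsmooth laws such as that of a thermostat. The problem is
\begin{equation}\label{HV1}
\begin{cases}
\big\langle -q'(t)+Aq(t)+Bu(t)+\sigma(t)\frac{dW(t)}{dt},v\big\rangle+F^0(t,q(t);v)\ge0,\quad v\in X,\\
\sigma(t)\in\Sigma(t,q(t)),\quad t\in I=[0,a],\qquad q(0)=x_0 .
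\end{cases}
\end{equation}
Here $X$ is a Hilbert space, $W$ is a Wiener process, $F^0$ is the Clarke directional derivative of a potential $F$, and $\Sigma$ is a multimap. Kumbhakar, Deeksha and Pandey \cite[Theorem 4.1]{KDP} state that \eqref{HV1} is approximately controllable. Their main assumptions are that $A$ generates a compact semigroup, that $B$ is invertible, and that $\partial F$ and $\Sigma$ are bounded uniformly in the state. Their example is a heated rod, controlled along its whole length.

We determine how far this can be improved when $A$ is the Dirichlet Laplacian on a domain $D$ and the control acts only on an open subset $D_0$. Under standard solvability assumptions, approximate controllability survives for a simple reason (Proposition \ref{approx}). The real question is whether the state $0$ can be reached exactly.

Null controllability of stochastic heat equations has been studied since the work of Barbu, R\u{a}\c{s}canu and Tessitore \cite{BRT}. With a second control in the diffusion, it holds for linear equations \cite{TZ} and for Lipschitz semilinear ones \cite{HLP2}. With one localized control, it is known for linear noise with a coefficient that is constant in space \cite{Lu} or analytic on the torus \cite{LW}, and for certain cylindrical noises with space-dependent or nonlinear coefficients \cite{HP}.

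Two earlier results are closest to ours. Huang and Liu \cite{HL} showed that null controllability with one control fails for a linear noise $b\,q\,dW$ with a smooth coefficient $b$ supported away from the control region. That noise is unbounded and vanishes to first order at the origin. For superlinear nonlinearities, Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP1} proved a statistical local result: small initial states can be driven to zero with probability close to one. One might then expect that a noise which is both bounded and superlinearly small at the origin is harmless.

We show that this is false, and that the critical order of vanishing is two. Consider a noise $\rho(\norm{q})S\,dW$, where $S$ acts somewhere outside $\overline{D_0}$ and $\rho$ is a bounded gauge in the sense of Definition \ref{gauge}. Let $F$ be semiconcave, with $\partial F$ bounded and superlinearly small at the origin; $F=0$ is allowed. Then \eqref{HV1} is null controllable with finite expected energy if and only if
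\begin{equation}\label{test}
\int_0^1\frac{dr}{r\,\log^2\big(r^2/\rho(r)\big)}<\infty .
\end{equation}
If the integral converges, every initial state has a null control whose energy has all moments (Theorem \ref{upper}). If it diverges, no nonzero initial state has a null control whose energy has a finite moment of any positive order (Theorem \ref{lower}). This is so however small the state is and however long the time is. The failure includes $\rho(r)=\min\{1,r^p\}$ with $1<p\le2$, although in this range zero can be reached with probability arbitrarily close to one (Proposition \ref{pathwise}). For these equations, statistical null controllability is thus strictly weaker than null controllability. To our knowledge, both implications are new even for $F=0$ and a single Brownian motion.

The exponent has the following heuristic explanation. On an event of probability $e^{-N}$ we can afford a null control of duration about $1/N$. Such a control makes the state very large for a moment, so the noise acts at full strength and leaves an error $r\approx N^{-1/2}$. A noise of size $r^p$ throws the state out of this level with probability about $\exp(-r^{2-2p})=\exp(-N^{p-1})$. Repeating the procedure therefore makes rapid progress only when $p>2$.

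Our construction uses deterministic controls on intervals that accumulate at the final time, as in \cite{LR,LTT,HLP1}, and adds very fast controls on rare events. Our lower bound shares two ingredients with \cite{HL}: the Davies--Gaffney estimate, and shrinking time steps with a divergent sum. The argument in \cite{HL} rests on linear duality, which is not available here. We instead propagate forward in time a lower bound for the probability that a local average of the state stays away from zero.

The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 collects the tools that we use.
\item[(2)] Section 3 defines solutions and lists the hypotheses.
\item[(3)] Section 4 contains the lower bound and the matching construction.
\item[(4)] Section 5 applies them to a rod with a thermostat.
\item[(5)] Section 6 is an appendix on the existence of solutions.
\end{itemize}

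\section{Preliminaries}

Let $D\subset\mathbb{R}^d$ be a bounded, connected, smooth open set and let $D_0\subset D$ be open and nonempty. We put $X=L^2(D)$ and $U=L^2(D_0)$, and let $B:U\to X$ be extension by zero. The Dirichlet Laplacian $A$ generates the self-adjoint contraction semigroup $T(t)$. We give $V=H_0^1(D)$ the norm $\norm{(1-A)^{1/2}\,\cdot\,}$, so that $\norm{x}_{V^*}\le\norm{x}\le\norm{x}_V$. By the spectral theorem, $T(t)$ is a contraction on $V$ and
\begin{equation}\label{smoothing}
\norm{T(t)f}\le t^{-1/2}\norm{f}_{V^*},\qquad 0<t\le1 .
\end{equation}

\subsection{Some Facts on Stochastic Calculus}

Let $W$ be a $Q$-Wiener process in a separable Hilbert space $\mathcal{K}$, defined on $(\Omega,\cF,P)$, with augmented natural filtration $\mathbb{F}=\{\cF_t\}$. We denote by $\mathcal{L}_0^2$ the Hilbert--Schmidt operators from $Q^{1/2}\mathcal{K}$ to $X$, and by $\norm{\sigma}$ their Hilbert--Schmidt norm. The real martingale $\int\ip{\xi}{\sigma\,dW}$ has quadratic variation $\int\norm{\sigma^*\xi}^2dt$, and $\norm{\sigma^*\xi}\le\norm{\sigma}\norm{\xi}$. We refer to \cite{DZ} for these facts.

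\begin{lemma}\label{tail}
Let $\sigma$ be progressively measurable with $\norm{\sigma}\le b$ on $[s,s+\tau]$. Then its stochastic convolution has a continuous version, and for $R>0$
\[
P\Big(\sup_{s\le t\le s+\tau}\Big\|\int_s^tT(t-t')\sigma(t')\,dW(t')\Big\|\ge R\ \Big|\ \cF_s\Big)\le2\exp\Big(-\frac{R^2}{2b^2\tau}\Big).
\]
\end{lemma}

This is known; see \cite{HS,Pi}. Indeed, a unitary dilation of $T$ bounds the norm of the convolution by that of a continuous Hilbert-valued martingale $Y$ with $\langle Y\rangle\le b^2\tau$. By It\^o's formula, $\cosh(\lambda\norm{Y})e^{-\lambda^2\langle Y\rangle/2}$ is a supermartingale, and one takes $\lambda=R/(b^2\tau)$.

\subsection{Nonsmooth Analysis}

For a locally Lipschitz function $F:X\to\mathbb{R}$, put
\begin{gather*}
F^0(x;v)=\limsup_{y\to x,\ h\downarrow0}\frac{F(y+hv)-F(y)}{h},\\
\partial F(x)=\{f\in X:\ip{f}{v}\le F^0(x;v)\text{ for all }v\in X\}.
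\end{gather*}
The function $F^0(\cdot\,;v)$ is upper semicontinuous. For concave $F$, the set $\partial F$ is the usual superdifferential, and adding a smooth function to $F$ shifts $\partial F$ by its gradient \cite[Chapter 2]{Cl}. Hence, if $F-\frac M2\norm{\cdot}^2$ is concave, then
\begin{equation}\label{onesided}
\ip{f-f'}{x-x'}\le M\norm{x-x'}^2,\qquad f\in\partial F(x),\ f'\in\partial F(x').
\end{equation}

\subsection{Some Results on the Heat Equation and its Controllability}

\begin{lemma}[\cite{FI,FZ}]\label{cost}
There is $C_0\ge1$ such that for each $\tau\in(0,1]$ there is a linear operator $\cN_\tau:X\to L^2(0,\tau;U)$ of norm at most $e^{C_0/\tau}$ with the following property. The function
\[
y(t)=T(t)x+\int_0^tT(t-s)B(\cN_\tau x)(s)\,ds
\]
satisfies $y(\tau)=0$ and $\norm{y(t)}\le e^{C_0/\tau}\norm{x}$ for $0\le t\le\tau$.
\end{lemma}

By \emph{applying $\cN_\tau x$ at time $s$} we mean setting $u(s+\cdot)=\cN_\tau x$ on $(0,\tau)$.

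\begin{lemma}[Davies--Gaffney estimate, {\cite[Theorem 3.3]{CS}}]\label{DG}
If the support of $\xi\in X$ has distance at least $\ell$ from an open set $E\subset D$, then $\norm{T(t)\xi}_{L^2(E)}\le e^{-\ell^2/(4t)}\norm{\xi}$ for $t>0$.
\end{lemma}

\subsection{Gauges}

\begin{definition}\label{gauge}
Let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing, concave and Lipschitz. The \emph{gauge} associated with $\varphi$ is given by $\rho(0)=0$,
\[
\rho(r)=r^2e^{-\varphi(\log(1/r))}\quad(0<r\le1),\qquad \rho(r)=\rho(1)\quad(r\ge1).
\]
\end{definition}

The integral in \eqref{test} equals $\int_0^\infty\varphi(n)^{-2}dn$. For $p\ge2$, the choice $\varphi(n)=1+(p-2)n$ gives $\rho(r)=e^{-1}\min\{1,r^p\}$. Every gauge is nondecreasing and Lipschitz, and for some $c>0$
\begin{equation}\label{rhoprop}
\rho(r)\le\min\{1,r^2\},\qquad \rho(r/4)\ge c\rho(r),\qquad \rho(r)/r\ \text{ is nondecreasing on }(0,1].
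\end{equation}
By concavity, $\varphi(n)/n$ is nonincreasing. In particular, if $\int_0^\infty\varphi^{-2}=\infty$, then $\varphi(n)=o(n)$.

\section{Concepts of Solutions}

As in \cite{KDP}, we treat \eqref{HV1} through the inclusion
\begin{equation}\label{HV2}
dq\in\big(Aq+Bu+\partial F(t,q)\big)dt+\Sigma(t,q)\,dW,\qquad q(0)=x_0\in X .
\end{equation}
A \emph{control} is a progressively measurable $U$-valued process $u$ such that $\abs{u}:=\norm{u}_{L^2(I;U)}$ is finite almost surely. For $m>0$, let $\cU_m$ be the set of controls with $\E\abs{u}^m<\infty$. Thus $\cU_2=L^2_{\mathbb{F}}(I,U)$ is the class used in \cite{KDP}.

\begin{definition}
A continuous adapted $X$-valued process $q$ is a \emph{solution} of \eqref{HV2} for the control $u$ if there are progressively measurable processes $f$ and $\sigma$, with $f(t)\in\partial F(t,q(t))$ and $\sigma(t)\in\Sigma(t,q(t))$ almost everywhere on $I\times\Omega$, such that
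\begin{equation}\label{mild}
q(t)=T(t)x_0+\int_0^tT(t-s)\big(Bu(s)+f(s)\big)ds+\int_0^tT(t-s)\sigma(s)\,dW(s).
\end{equation}
The problem is \emph{null controllable} if for every $x_0\in X$ there are $u\in\cU_2$ and a solution with $q(a)=0$ almost surely.
\end{definition}

A solution also satisfies the equation in the weak form, tested against $D(A)$, and therefore satisfies the time-integrated form of \eqref{HV1}. For $s\le t$ we write
\[
w_s(t)=\int_s^tT(t-t')f(t')\,dt'+\int_s^tT(t-t')\sigma(t')\,dW(t')
\]
for the disturbance accumulated since time $s$.

We use the following hypotheses, each for all $t\in I$ and $x\in X$, with a fixed constant $M\ge1$.
\begin{itemize}
\item[(F1)] $F(\cdot,x)$ is measurable, $F(t,\cdot)$ is locally Lipschitz, and $\norm{f}\le M$ for $f\in\partial F(t,x)$.
\item[(F2)] For some fixed $\gamma\in(0,1]$, we have $\norm{f}_{V^*}\le M\norm{x}^{1+\gamma}$ for $f\in\partial F(t,x)$.
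\item[(F3)] $F(t,\cdot)-\frac M2\norm{\cdot}^2$ is concave.
\item[($\Sigma$1)] $\Sigma(t,x)\subset\mathcal{L}_0^2$ is nonempty, and $\norm{\sigma}\le M$ for $\sigma\in\Sigma(t,x)$.
\item[($\Sigma$2)] $\Sigma$ has a selection $\sigma_0(t,x)$ that is measurable in $t$ and Lipschitz in $x$, uniformly in $t$.
\item[($\Sigma$3)] For some fixed $c_*\in(0,1]$ and $\psi\in C_c^\infty(D\setminus\overline{D_0})$ with $\norm{\psi}=1$, we have $\norm{\sigma^*\psi}\ge c_*\norm{\sigma}$ for $\sigma\in\Sigma(t,x)$.
\end{itemize}

\begin{remark}
(F1) and ($\Sigma$1) are the boundedness assumptions of \cite{KDP}, with bounds independent of time. (F3) and ($\Sigma$2) are not assumed there; we need them only to construct solutions. ($\Sigma$3) says that a fixed fraction of the noise is felt outside the control region, and it is used only in the lower bound.
\end{remark}

The next lemma is proved in the Appendix.

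\begin{lemma}\label{exist}
Assume \textup{(F1)}, \textup{(F3)}, \textup{($\Sigma$1)} and \textup{($\Sigma$2)}. Let $[s,s']\subset I$. For every initial value in $L^2_{\cF_s}(\Omega,X)$ and every $u\in L^2_{\mathbb{F}}([s,s'],U)$, the inclusion has a solution on $[s,s']$ with $\sigma(t)=\sigma_0(t,q(t))$ and $\sup_t\E\norm{q(t)}^2<\infty$.
\end{lemma}

\section{Null Controllability Results}

We first note that approximate controllability does not require $B$ to be invertible. The device of acting only on a short final interval is known; see \cite{BG}.

\begin{proposition}\label{approx}
Assume \textup{(F1)}, \textup{(F3)}, \textup{($\Sigma$1)} and \textup{($\Sigma$2)}. For all $x_0\in X$, $z\in L^2_{\cF_a}(\Omega,X)$ and $\epsilon>0$, there are $u\in\cU_2$ and a solution with $\E\norm{q(a)-z}^2<\epsilon$.
\end{proposition}

\begin{proof}
Put $z_\tau=\E[z\,|\,\cF_{a-\tau}]$. Use $u=0$ until time $a-\tau$, and then apply $\cN_\tau(q(a-\tau)-z_\tau)$. This gives $q(a)=T(\tau)z_\tau+w_{a-\tau}(a)$. As $\tau\to0$, the first term tends to $z$ in $L^2(\Omega,X)$ by martingale convergence, and $\E\norm{w_{a-\tau}(a)}^2\le4M^2\tau$.
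\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{lower}
Assume \textup{(F1)}, \textup{(F2)}, \textup{($\Sigma$1)} and \textup{($\Sigma$3)}. Let $\rho$ be a gauge with $\int_0^\infty\varphi^{-2}=\infty$, and suppose that
\[
\norm{\sigma}\ge c_*\rho(\norm{x})\qquad\text{for all }t\in I,\ x\in X,\ \sigma\in\Sigma(t,x).
\]
Let $a>0$, $x_0\ne0$, $m>0$ and $u\in\cU_m$. Then every solution of \eqref{HV2} satisfies
\[
P\big(\ip{q(a)}{\psi}\neq0\big)>0 .
\]
\end{theorem}

\begin{proof}
We may assume that $m\le1$. Fix a solution $q$ with selections $f$ and $\sigma$. The letters $c$ and $C$ denote positive constants that depend only on the data in the hypotheses. We work on two time scales. Steps II--IV treat one short interval, and Steps V--VII join many short intervals into long ones.

\step{I}{Preparations.}
Since $\varphi(n)=o(n)$, we have $\rho(r)\ge cr^{2+\gamma/2}$ on $(0,1]$. By (F1) and (F2), we have $\norm{f}_{V^*}\le M\min\{1,\norm{q}\}^{1+\gamma}$. Together with the lower bound on $\norm{\sigma}$, this gives, for $0<r\le1$,
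\begin{equation}\label{drift}
\norm{f(s)}_{V^*}\le Cr^{\gamma/2-1}\norm{\sigma(s)}\qquad\text{whenever }\norm{q(s)}\ge r/8 .
\end{equation}

Choose $\chi\in C_c^\infty(D\setminus\overline{D_0})$ equal to $1$ near $\operatorname{supp}\psi$, and let $\ell>0$ be the distance from $\operatorname{supp}\chi$ to $D_0$. Our test vectors come from the sets
\begin{align*}
\cP&=\{\xi\in V:\operatorname{supp}\xi\subset\operatorname{supp}\chi,\ \norm{\xi-\psi}_V\le c_*/4\},\\
\cP_\delta&=\{T(h)\xi:\xi\in\cP,\ 0\le h\le\delta\}.
\end{align*}

Let $g(s)=s^3/(1+s^3)$ for $s\ge0$ and $g(s)=0$ for $s<0$, and put
\[
\Phi_r(y)=g\big(\abs{y}/r-1\big),\qquad y\in\mathbb{R}.
\]
The function $\Phi_r$ is $C^2$, takes values in $[0,1)$, and is nondecreasing in $\abs{y}$. It vanishes for $\abs{y}\le r$ and is at least $1/2$ for $\abs{y}\ge2r$. There is a constant $K=K(M)$ such that
\begin{equation}\label{gineq}
\tfrac12g''(s)v^2-g'(s)v\ge-Kg(s),\qquad s\in\mathbb{R},\ 0\le v\le2M .
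\end{equation}
Indeed, for $0\le s\le1/2$ we have $g''(s)\ge3s$ and $g'(s)\le3s^2$, so the left side is at least $-\frac32s^3\ge-2g(s)$. For $s\ge1/2$ we have $g(s)\ge1/9$, while $g'$ and $g''$ are bounded.

\step{II}{The estimate on a short interval.}
Put $c_1=m\ell^2/64$. We claim that there are $\kappa\ge1$ and $c_0\in(0,1/2]$, depending only on the data, and $r_*\in(0,1)$, which may also depend on $m$ and $u$, with the following property. Suppose that
\begin{equation}\label{shortass}
\begin{gathered}
0<r\le r_*,\qquad \kappa r^2\le\delta\le2\kappa r^2,\qquad [t,t+\delta]\subset I,\\
\xi,\xi'\in\cP_\delta,\qquad \norm{\xi'-\xi}_V\le\rho(r).
\end{gathered}
\end{equation}
Then
\begin{equation}\label{short}
\E\,\Phi_r\big(\ip{q(t+\delta)}{\xi'}\big)\ge c_0\,\E\,\Phi_r\big(\ip{q(t)}{T(\delta)\xi}\big)-e^{-c_1/\delta}.
\end{equation}
We fix $\kappa$ in Step III. The words ``for small $r$'' refer to the choice of $r_*$, which is made after that of $\kappa$.

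Put $\zeta=(\xi'-\xi)/\rho(r)$, so that $\norm{\zeta}_V\le1$. For $s\in[t,t+\delta]$ define
\[
y(s)=\ip{q(s)}{T(t+\delta-s)\xi'},\qquad z(s)=\ip{q(s)}{T(t+\delta-s)\zeta}.
\]
The random variables in \eqref{short} are $y(t+\delta)$ and
\begin{equation}\label{Ydef}
Y:=\ip{q(t)}{T(\delta)\xi}=y(t)-\rho(r)z(t).
\end{equation}
Since $\norm{\xi'}\le2$ and $\norm{\zeta}\le1$,
\begin{equation}\label{certificate}
\norm{q(s)}\ge\tfrac12\max\{\abs{y(s)},\abs{z(s)}\}.
\end{equation}
By \eqref{mild},
\[
dy=\ip{Bu+f}{T(t+\delta-s)\xi'}\,ds+\ip{T(t+\delta-s)\xi'}{\sigma\,dW},
\]
and the same formula holds for $z$ with $\zeta$ in place of $\xi'$. Let $v(s)=\norm{\sigma(s)^*T(t+\delta-s)\xi'}$ be the volatility of $y$. For small $r$ we have $\norm{T(t+\delta-s)\xi'-\psi}\le c_*/2$, so ($\Sigma$3) gives
\begin{equation}\label{vol}
\tfrac12c_*^2\rho(\norm{q(s)})\le\tfrac12c_*\norm{\sigma(s)}\le v(s)\le2M .
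\end{equation}

The control has almost no direct effect on $y$ and $z$. To see this, let $\theta_u$ be the first time $s\ge t$ at which $\int_t^s\norm{u}^2=e^{\ell^2/(8\delta)}$, with $\theta_u=\infty$ if there is none. By Markov's inequality,
\begin{equation}\label{markov}
P(\theta_u\le t+\delta)\le e^{-m\ell^2/(16\delta)}\,\E\abs{u}^m .
\end{equation}
Lemma \ref{DG} shows that $B^*T(h)\xi$ and $B^*T(h)\xi'$ have norm at most $2e^{-\ell^2/(8\delta)}$ for $0\le h\le\delta$. Hence, for small $r$, the control terms in $y$ and $z$ have total variation on $[t,\theta_u\wedge(t+\delta)]$ at most
\begin{equation}\label{leak}
4\rho(r)^{-1}e^{-\ell^2/(16\delta)}\le e^{-\ell^2/(32\delta)} .
\end{equation}

\step{III}{The noise makes up for the change of test vector.}
By \eqref{Ydef}, passing from $\xi$ to $\xi'$ can lose the amount $\rho(r)\abs{z(t)}$. But a large value of $z$ forces a large state, and hence a strong noise.

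On the event $H=\{\abs{Y}>r\}\in\cF_t$, put
\[
Z=\min\big\{1,\max\{\abs{y(t)},\abs{z(t)}\}\big\}.
\]
Then $r/2\le Z\le1$ by \eqref{Ydef}. Using \eqref{rhoprop}, fix $\beta\in(0,1]$ such that $\frac12c_*^2\rho(b/4)\ge2\beta\rho(b)$ for all $b>0$, and put
\[
\nu=\beta\sqrt{\delta}\,\rho(Z).
\]
Again by \eqref{rhoprop}, we have $\rho(Z)/Z\ge c\rho(r)/r$. We can therefore fix $\kappa$, depending only on the data, so large that
\begin{equation}\label{kappa}
\nu/2\ge\rho(r)Z\qquad\text{and}\qquad \beta\sqrt{\delta}\,\rho(1)/2\ge2r .
\end{equation}

Set $\theta=t$ outside $H$. On $H$, let $\theta$ be the first time $s\ge t$ at which one of the following occurs:
\begin{itemize}
\item[(a)] $\int_t^sv^2=\nu^2$;
\item[(b)] $\max\{\abs{y(s)-y(t)},\abs{z(s)-z(t)}\}=Z/2$;
\item[(c)] $s=\theta_u$.
\end{itemize}
Before $\theta$, \eqref{certificate} gives $\norm{q}\ge Z/4\ge r/8$, and then \eqref{vol} gives $v\ge2\beta\rho(Z)$. So $\theta$ is well defined and $\theta\le t+\delta/4$.

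By \eqref{drift}, \eqref{vol} and the Cauchy--Schwarz inequality, the terms containing $f$ change $y$ and $z$ on $[t,\theta]$ by at most
\[
Cr^{\gamma/2-1}\int_t^\theta v\,ds\le C\sqrt{\kappa}\,r^{\gamma/2}\nu .
\]
The control terms obey \eqref{leak}, while $\nu\ge cr^4$. For small $r$, the finite variation parts of $y$ and $z$ thus change by at most $\nu/4$ on $[t,\theta]$. Note also that $\nu\le\sqrt{\delta}\,Z\le Z$.

By \eqref{vol}, both martingale parts have quadratic variation at most $C\nu^2$ on $[t,\theta]$. If (b) holds at $\theta$, one of them has moved by at least $Z/4$. By Chebyshev's inequality, this has conditional probability at most $C\nu^2/Z^2\le C\delta$, given $\cF_t$.

By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, the martingale part of $y$ equals $\widetilde W(\int_t^sv^2)$. Here $\widetilde W$ is a real Brownian motion independent of $\cF_t$, possibly on an extension of the probability space. Let $\iota$ be the sign of $y(t)$, with $\iota=1$ if $y(t)=0$. Given $\cF_t$, the event $\{\iota\widetilde W(\nu^2)\ge\nu\}$ has probability greater than $0.15$. If it occurs and neither (b) nor (c) holds at $\theta$, then (a) holds and
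\begin{equation}\label{gain}
\abs{y(\theta)}\ge\abs{y(t)}+\nu/2 .
\end{equation}
For small $r$, the conditional probability of \eqref{gain} on $H$ is therefore at least $\frac18-P(\theta_u\le t+\delta\,|\,\cF_t)$.

Suppose that \eqref{gain} holds. If $Z<1$, then $\abs{z(t)}\le Z$, so \eqref{Ydef} and \eqref{kappa} give $\abs{y(\theta)}\ge\abs{Y}$. If $Z=1$, then \eqref{kappa} gives $\abs{y(\theta)}\ge2r$. In both cases $\Phi_r(y(\theta))\ge\frac12\Phi_r(Y)$. Since $\Phi_r(Y)=0$ outside $H$, we obtain
\begin{equation}\label{phase1}
\E\,\Phi_r(y(\theta))\ge\tfrac1{16}\,\E\,\Phi_r(Y)-P(\theta_u\le t+\delta).
\end{equation}

\step{IV}{A fixed fraction of the gain survives.}
Put $\theta'=\theta_u\wedge(t+\delta)$, so that $\theta\le\theta'$. Wherever $\Phi_r'(y(s))\ne0$, we have $\norm{q(s)}\ge r/2$. At such times, \eqref{drift} and \eqref{vol} show that the drift of $y$ due to $f$ is at most $v/r$ in absolute value, for small $r$. By It\^o's formula and \eqref{gineq}, the drift of $\Phi_r(y)$, apart from the control term, is at least $-Kr^{-2}\Phi_r(y)$.

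We apply this to $e^{K(s-t)/r^2}\Phi_r(y(s))$ between $\theta$ and $\theta'$. The stochastic integral has a bounded integrand. Using $\delta\le2\kappa r^2$, $\abs{\Phi_r'}\le C/r$ and \eqref{leak}, we get
\[
\E\,\Phi_r(y(\theta'))\ge e^{-2K\kappa}\,\E\,\Phi_r(y(\theta))-Cr^{-1}e^{-\ell^2/(32\delta)} .
\]
Replacing $\theta'$ by $t+\delta$ changes the left side by at most $P(\theta_u\le t+\delta)$. Together with \eqref{phase1} and \eqref{markov}, this proves \eqref{short} for small $r$, with $c_0=e^{-2K\kappa}/16$.

\step{V}{Two almost exact solutions of the adjoint equation.}
Put $\psi_h=T(h)\psi$. Then
\[
(\partial_h-A)(\chi\psi_h)=-2\nabla\chi\cdot\nabla\psi_h-(\Delta\chi)\psi_h .
\]
Choose an open set $E\Subset D$ that contains $\operatorname{supp}\nabla\chi$ and has positive distance from $\operatorname{supp}\psi$. By interior elliptic regularity and Lemma \ref{DG}, there is $c_2>0$ such that the $V$-norm of the right side is at most
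\[
C\big(\norm{T(h)\psi}_{L^2(E)}+\norm{T(h)A\psi}_{L^2(E)}\big)\le Ce^{-c_2/h}.
\]
For $0<\tau\le1$ define
\[
\Psi_\pm^\tau(h)=\chi\psi_h\pm e^{-c_2/\tau}h\,\psi,\qquad 0\le h\le\tau .
\]
Then $\Psi^\tau_\pm(0)=\psi$ and $\norm{(\partial_h-A)\Psi_\pm^\tau(h)}_V\le Ce^{-c_2/\tau}$. By Duhamel's formula,
\begin{equation}\label{duhamel}
\norm{\Psi_\pm^\tau(h+\delta)-T(\delta)\Psi_\pm^\tau(h)}_V\le C\delta e^{-c_2/\tau},\qquad 0\le h\le\tau-\delta .
\end{equation}
If $\tau$ is small enough, then $\Psi^\tau_\pm(h)\in\cP$ for all $h\in[0,\tau]$.

\step{VI}{The partition of the time interval.}
The continuous semimartingale $\ip{q(t)}{\psi}$ has quadratic variation at least $c\int_0^t\rho(\norm{q})^2ds$. This is positive for $t>0$, because $q(0)\ne0$. Hence there is a deterministic time $t_1<a$ with
\begin{equation}\label{start}
P\big(\ip{q(t_1)}{\psi}\ne0\big)>0 .
\end{equation}

We choose first a large number $L$ and then a large number $n_0$. Put $r_0=e^{-n_0}$. For $k\ge1$, as long as $t_k<a$, define
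\begin{gather*}
\tau_k=\min\Big\{\frac{c_2}{2L+2\varphi(n_{k-1})},\ a-t_k\Big\},\qquad t_{k+1}=t_k+\tau_k,\\
L_k=c_2/\tau_k,\qquad n_k=n_{k-1}+2L_k,\qquad r_k=e^{-n_k}.
\end{gather*}
This procedure reaches $a$ after finitely many steps. Otherwise $L_k=2L+2\varphi(n_{k-1})$ for all $k$, and
\[
a\ge\sum_k\tau_k=\frac{c_2}{2}\sum_k\frac{n_k-n_{k-1}}{L_k^2}\ge\frac{c_2}{2}\int_{n_0}^\infty\frac{dn}{(2L+2\varphi(n))^2}=\infty .
\]
Let $k_*$ be the last index, so that $t_{k_*+1}=a$.

We take $n_0$ so large that $r_0\le r_*$ and $\varphi(n_0)\le n_0/4$. Since $\varphi(n)/n$ is nonincreasing and $L_k\ge2L+2\varphi(n_{k-1})$,
\begin{equation}\label{phik}
\varphi(n_k)\le\varphi(n_{k-1})+2L_k\frac{\varphi(n_{k-1})}{n_{k-1}}\le L_k-L .
\end{equation}
Put $J_k=\lfloor\tau_k/(\kappa r_k^2)\rfloor$ and $\delta_k=\tau_k/J_k$, and set $\delta_{k_*+1}=0$. We have $r_k\le e^{-2L_k}$ and $L_k\ge2L$. Hence, for large $L$, we have $J_k\ge2$ and $\kappa r_k^2\le\delta_k\le2\kappa r_k^2$. Moreover, $\delta_{k+1}\le2\kappa r_k^2e^{-8L-8\varphi(n_k)}$.

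Increasing $L$, independently of $n_0$, we arrange that $\Psi_\pm^{\tau_k}$ takes values in $\cP$ and that, for $1\le k\le k_*$,
\begin{gather}
C\delta_ke^{-L_k}\le\rho(r_k),\qquad \delta_{k+1}\norm{A\psi}_V\le\rho(r_k),\qquad \delta_{k+1}\le\delta_k/4,\label{par1}\\
r_k\le\tfrac12\tau_ke^{-L_k}r_{k-1},\qquad c_0^{J_k}\ge e^{-c_1/(4\delta_k)}.\label{par2}
\end{gather}
Here $C$ is the constant in \eqref{duhamel}. The first inequality follows from \eqref{phik}, and the last holds as soon as $\tau_k\log(1/c_0)\le c_1/4$.

\step{VII}{Propagation up to time $a$.}
For $1\le k\le k_*+1$ put
\[
\mu_k=\E\,\Phi_{r_{k-1}}\big(\ip{q(t_k)}{T(\delta_k)\psi}\big).
\]
Fix $k\le k_*$, and let $\xi_j^\pm=\Psi_\pm^{\tau_k}((J_k-j)\delta_k)$ for $1\le j\le J_k$. We have
\[
\xi_1^+-\xi_1^-=2e^{-L_k}(\tau_k-\delta_k)\psi,\qquad \tau_k-\delta_k\ge\tau_k/2 .
\]
The first inequality in \eqref{par2} therefore gives
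\[
\max_\pm\frac{\abs{\ip{q(t_k)}{T(\delta_k)\xi_1^\pm}}}{r_k}\ge\frac{\abs{\ip{q(t_k)}{T(\delta_k)\psi}}}{r_{k-1}} .
\]
So for one deterministic choice of sign, which we now drop from the notation,
\[
\E\,\Phi_{r_k}\big(\ip{q(t_k)}{T(\delta_k)\xi_1}\big)\ge\mu_k/2 .
\]

We apply \eqref{short} with $r=r_k$ on the intervals $[t_k+(j-1)\delta_k,\,t_k+j\delta_k]$, $1\le j\le J_k$. For $j<J_k$ we take $\xi=\xi_j$ and $\xi'=T(\delta_k)\xi_{j+1}$. For $j=J_k$ we take $\xi=\xi_{J_k}=\psi$ and $\xi'=T(\delta_{k+1})\psi$. The conditions \eqref{shortass} hold by \eqref{duhamel} and \eqref{par1}. The expectation on the left of each inequality is the one on the right of the next. Since $c_0\le1/2$, we get
\begin{equation}\label{recursion}
\mu_{k+1}\ge\tfrac12c_0^{J_k}\mu_k-2e^{-c_1/\delta_k}\ge\tfrac12e^{-c_1/(4\delta_k)}\mu_k-2e^{-c_1/\delta_k}.
\end{equation}

As $n_0\to\infty$, both $r_0$ and $\delta_1$ tend to zero. By Fatou's lemma, $\liminf\mu_1$ is at least the probability in \eqref{start}. We can thus fix $n_0$ so that $\mu_1\ge e^{-c_1/(4\delta_1)}$ and $e^{c_1/(2\delta_1)}\ge6$. If $\mu_k\ge e^{-c_1/(4\delta_k)}$, then \eqref{recursion} gives $\mu_{k+1}\ge e^{-c_1/\delta_k}$. For $k<k_*$, this is at least $e^{-c_1/(4\delta_{k+1})}$ by \eqref{par1}. By induction,
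\[
P\big(\abs{\ip{q(a)}{\psi}}>r_{k_*}\big)\ge\mu_{k_*+1}\ge e^{-c_1/\delta_{k_*}}>0 .\qedhere
\]
\end{proof}

\subsection{The Matching Construction}

\begin{theorem}\label{upper}
Assume \textup{(F1)--(F3)}, \textup{($\Sigma$1)} and \textup{($\Sigma$2)}. Let $\rho$ be a gauge with $\int_0^\infty\varphi^{-2}<\infty$, and suppose that
\[
\norm{\sigma_0(t,x)}\le M\rho(\norm{x})\qquad\text{for all }t\in I,\ x\in X .
\]
Then for every $a>0$ and $x_0\in X$ there are a control $u\in\bigcap_{m>0}\cU_m$ and a solution of \eqref{HV2} with $q(a)=0$ almost surely.
\end{theorem}

\begin{proof}
Replacing $\varphi(n)$ by $\min\{\varphi(n),(1+n)^{2/3}\}$ increases $\rho$ and keeps the integral finite. So we may assume that $\varphi(n)=o(n)$. Also $\varphi(n)\to\infty$. Since $\varphi$ is nondecreasing and $\varphi(n)/n$ is nonincreasing,
\begin{equation}\label{slow}
\varphi\big(n\pm\varphi(n)\big)=(1+o(1))\varphi(n)\qquad\text{as }n\to\infty .
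\end{equation}

\step{I}{The parameters.}
Starting from a large $n_0$, define for $k\ge0$
\begin{gather*}
\varphi_k=\varphi(n_k),\qquad n_{k+1}=n_k+\varphi_k/10,\qquad \tau_k=10C_0/\varphi_k,\\
r_k=e^{-n_k},\qquad R_k=r_ke^{\varphi_k/10},\qquad N_k=r_k^{-2}e^{\varphi_k}.
\end{gather*}
By \eqref{slow}, for large $n_0$ we have
\[
\sum_k\tau_k=100C_0\sum_k\frac{n_{k+1}-n_k}{\varphi_k^2}\le400C_0\int_{n_0}^\infty\frac{dn}{\varphi(n)^2}<\min\{a,1\}.
\]
Put $t_0=a-\sum_k\tau_k$ and $t_{k+1}=t_k+\tau_k$, so that $t_k\uparrow a$. Divide $[t_k,t_{k+1}]$ into $J_k=\lceil\tau_kN_k\rceil$ cells of equal length $\delta_k$. Because $\varphi(n)=o(n)$, we may increase $n_0$ so that for all $k$
\begin{equation}\label{par3}
\frac1{2N_k}\le\delta_k\le\frac1{N_k},\qquad M\delta_k\le\frac{r_{k+1}}4,\qquad 2M(2R_k)^{1+\gamma}\le\frac{r_{k+1}}4 .
\end{equation}
The sequence $n_k$ grows at least linearly, so $\sum_kR_k<\infty$.

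\step{II}{The control.}
Let $u=0$ on $[0,t_0]$. On $[t_k,t_{k+1}]$ the rule depends on the event $G_k=\{\norm{q(t_k)}\le r_k\}$.
\begin{itemize}
\item On $G_k$, apply $\cN_{\tau_k}q(t_k)$ at time $t_k$.
\item Outside $G_k$, make \emph{attempts} on successive cells. An attempt on $[s,s+\delta_k]$ consists in applying $\cN_{\delta_k}q(s)$ at time $s$, and it \emph{succeeds} if $\norm{q(s+\delta_k)}\le r_{k+1}/2$. After the first success, use $u=0$ until $t_{k+1}$.
\end{itemize}
On each cell, the control is determined at the left endpoint and is square integrable. Lemma \ref{exist}, used cell by cell, defines $u$, $q$, $f$ and $\sigma=\sigma_0(\cdot,q)$ on $[0,a)$.

\step{III}{The probability that $G_{k+1}$ fails.}
An attempt that starts at $s$ ends at $q(s+\delta_k)=w_s(s+\delta_k)$. The part of this vector due to $f$ has norm at most $M\delta_k\le r_{k+1}/4$. By Lemma \ref{tail}, each attempt fails with conditional probability at most $2\exp(-r_{k+1}^2N_k/(32M^2))$. Since $r_{k+1}^2N_k=e^{4\varphi_k/5}$, the probability that $J_k$ attempts are made and all fail is at most
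\[
\pi_k'=\Big(2\exp\big(-e^{4\varphi_k/5}/(32M^2)\big)\Big)^{J_k}.
\]

Next let $s$ be an endpoint of a cell in $[t_k,t_{k+1}]$. Let $H\in\cF_s$ be an event on which $\norm{q-w_s}\le R_k$ throughout $[s,t_{k+1}]$. On $H$, we have $\norm{q}\le2R_k$ until $\norm{w_s}$ first reaches $r_{k+1}/2$. Up to that time $\norm{\sigma}\le M\rho(2R_k)$. Also, by \eqref{smoothing}, (F2) and \eqref{par3}, the part of $w_s$ due to $f$ has norm at most $r_{k+1}/4$ up to that time. We apply Lemma \ref{tail} to $\sigma1_H$, cut off at that time, and obtain
\begin{equation}\label{quiet}
P\Big(H\cap\Big\{\sup_{[s,t_{k+1}]}\norm{w_s}\ge\frac{r_{k+1}}2\Big\}\Big)\le\pi_kP(H),\qquad
\pi_k=2\exp\Big(-\frac{r_{k+1}^2}{32M^2\rho(2R_k)^2}\Big).
\end{equation}

We use \eqref{quiet} in two situations. The first is $s=t_k$ and $H=G_k$. There Lemma \ref{cost} gives $\norm{q-w_s}\le e^{C_0/\tau_k}r_k=R_k$, and $q-w_s$ vanishes at $t_{k+1}$. In the second, $H$ is the event that $G_k$ fails and the first successful attempt ends at $s$. There $q(t)-w_s(t)=T(t-s)q(s)$ has norm at most $r_{k+1}/2$. In both situations, $G_{k+1}$ holds unless the event in \eqref{quiet} occurs. These events $H$ are disjoint, so
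\begin{equation}\label{bad}
P(G_{k+1}^c)\le\pi_k+\pi_k' .
\end{equation}

By \eqref{slow}, we have $\rho(2R_k)=r_k^2e^{-(4/5+o(1))\varphi_k}$ as $k\to\infty$. Since also $\log\tau_k=o(\varphi_k)$,
\[
\log\frac1{\pi_k}=r_k^{-2}e^{(7/5+o(1))\varphi_k},\qquad
\log\frac1{\pi_k'}=r_k^{-2}e^{(9/5+o(1))\varphi_k}.
\]
On the other hand, $N_{k+1}=r_k^{-2}e^{(6/5+o(1))\varphi_k}$. Hence, for every $\lambda>0$,
\begin{equation}\label{super}
P(G_k^c)\le e^{-\lambda N_k}\qquad\text{for all large }k .
\end{equation}

\step{IV}{The energy and the final state.}
Let $w_*=\sup_{t<a}\norm{w_0(t)}$. It has all moments, by (F1), ($\Sigma$1) and Lemma \ref{tail}. Since $w_s(t)=w_0(t)-T(t-s)w_0(s)$, we have $\norm{w_s(t)}\le2w_*$.

Each attempt starts at $t_0$, or at the end of a control $\cN_\tau q(s)$, or at the end of an uncontrolled period that follows a success. In each case the state at its start has norm at most $\Lambda=1+\norm{x_0}+2w_*$. By Lemma \ref{cost} and \eqref{par3},
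\begin{equation}\label{energy}
\abs{u}\le\sum_kR_k+\Lambda\sum_kJ_k\,e^{2C_0N_k}\,1_{G_k^c}.
\end{equation}
Here $J_k\le2N_k$, and $N_k$ grows at least geometrically. By \eqref{super} and the inequalities of Minkowski and H\"older, the right side belongs to $L^m(\Omega)$ for every $m\in[1,\infty)$.

Formula \eqref{mild} now extends $q$ to a continuous solution on $[0,a]$. By the Borel--Cantelli lemma, almost surely $\norm{q(t_k)}\le r_k$ for all large $k$. Therefore $q(a)=0$.
\end{proof}

The next result shows that, for orders of vanishing between one and two, the obstruction in Theorem \ref{lower} comes only from rare events.

\begin{proposition}\label{pathwise}
Assume \textup{(F1)--(F3)}, \textup{($\Sigma$1)} and \textup{($\Sigma$2)}, and suppose that $\norm{\sigma_0(t,x)}\le M\norm{x}^p$ for some $p>1$. Let $a>0$ and $x_0\in X$.
\begin{itemize}
\item[\textup{(i)}] There are a control, with $\abs{u}<\infty$ almost surely, and a solution with $q(a)=0$ almost surely.
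\item[\textup{(ii)}] For each $\epsilon>0$ there are $u\in\bigcap_{m>0}\cU_m$ and a solution with $P(q(a)=0)\ge1-\epsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
Carry out the preceding construction with $\varphi(n)=(1+n)^{2/3}$. Then \eqref{bad} holds with $(2R_k)^p$ in place of $\rho(2R_k)$ in the definition of $\pi_k$. Now $\log(1/\pi_k)=r_k^{-2(p-1)+o(1)}$, so $\sum_kP(G_k^c)<\infty$. Almost surely only finitely many $G_k$ fail. Hence the right side of \eqref{energy} is finite and $q(a)=0$, which proves (i).

For (ii), choose $k_0$ with $\sum_{k\ge k_0}P(G_k^c)\le\epsilon$. At the first $t_k$ with $k\ge k_0$ at which $G_k$ fails, switch the control off for good and continue the solution by Lemma \ref{exist}. The second sum in \eqref{energy} then runs only over $k<k_0$, and $q(a)=0$ on $\bigcap_{k\ge k_0}G_k$.
\end{proof}

\subsection{The Integral Test}

\begin{corollary}\label{main}
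Assume \textup{(F1)--(F3)}. Let $\rho$ be a gauge, and let $S\in\mathcal{L}_0^2$ satisfy $S^*\psi\ne0$ for some $\psi\in C_c^\infty(D\setminus\overline{D_0})$. Suppose that
\[
\rho(\norm{x})S\in\Sigma(t,x)\subset\{bS:\rho(\norm{x})\le b\le1\}\qquad\text{for all }t\in I,\ x\in X .
\]
Then, for each $a>0$ and each $x_0\ne0$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] The integral condition \eqref{test} holds.
\item[\textup{(ii)}] Some $u\in\bigcap_{m>0}\cU_m$ admits a solution with $q(a)=0$ almost surely.
\item[\textup{(iii)}] Some $u\in\bigcup_{m>0}\cU_m$ admits a solution with $q(a)=0$ almost surely.
\end{itemize}
In particular, \eqref{HV2} is null controllable if and only if \eqref{test} holds.
\end{corollary}

\begin{proof}
After increasing $M$, ($\Sigma$1) and ($\Sigma$2) hold with $\sigma_0(t,x)=\rho(\norm{x})S$. After normalizing $\psi$, ($\Sigma$3) and the lower bound on $\norm{\sigma}$ hold with $c_*=\min\{\norm{S},\norm{S^*\psi}/\norm{S}\}$. Theorem \ref{upper} shows that (i) implies (ii). Clearly (ii) implies (iii), and Theorem \ref{lower} shows that (iii) implies (i).
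\end{proof}

\begin{remark}
The threshold is caused by the localization of the control. Suppose that $D_0=D$, that $F=0$, and that $\sigma_0$ is Lipschitz with $\sigma_0(t,0)=0$. With the feedback $u=-q/(a-t)$, It\^o's formula gives $\E\norm{q(t)}^2\le C(a-t)^2$. Thus $u\in\cU_2$ and $q(a)=0$, so first-order vanishing is enough in this case.
\end{remark}

\begin{remark}
Our size conditions are stated in terms of the $L^2$-norm of the state. A pointwise coefficient such as $x\mapsto\min\{1,\abs{x(\cdot)}^p\}$ satisfies the hypotheses of neither Theorem \ref{lower} nor Theorem \ref{upper}, and we make no claim about its critical exponent.
\end{remark}

\section{Application}

We return to the rod $D=(0,\pi)$ of \cite[Section 5]{KDP}, but let the control act only on a nonempty open interval $D_0\ne D$. Let $W$ be a real Brownian motion, so that $\mathcal{L}_0^2=X$. A thermostat is inactive for temperatures in $(s_1,s_2)$, where $s_1<0<s_2$. It heats with power $h_1>0$ below this range and cools with power $h_2>0$ above it. Its potential is
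\[
j(y)=h_1(s_1-y)^++h_2(y-s_2)^+ .
\]
The temperature $y(t,\vartheta)$ satisfies
\begin{equation}\label{rod}
\begin{cases}
dy\in\big(\partial_{\vartheta\vartheta}y-\partial j(y)+1_{D_0}u\big)dt+b(t)\,dW,& \vartheta\in(0,\pi),\\
\rho\big(\norm{y(t)}_{L^2}\big)\le b(t)\le1,\\
y(t,0)=y(t,\pi)=0,\qquad y(0,\cdot)=x_0 .
\end{cases}
\end{equation}
Here $\rho:[0,\infty)\to[0,1]$ is continuous and nondecreasing. This is \eqref{HV2} with
\[
F(x)=-\int_0^\pi j(x(\vartheta))\,d\vartheta,\qquad \Sigma(x)=\{b\,1_D:\rho(\norm{x})\le b\le1\}.
\]

The function $F$ is concave and Lipschitz, so (F1) and (F3) hold. Put $s_*=\min\{-s_1,s_2\}$. Every $f\in\partial F(x)$ is bounded by $\max\{h_1,h_2\}$ and vanishes where $\abs{x}<s_*$. Since $V\subset L^\infty(0,\pi)$, Chebyshev's inequality gives
\[
\norm{f}_{V^*}\le C\norm{f}_{L^1}\le Cs_*^{-2}\norm{x}^2 .
\]
So (F2) holds with $\gamma=1$. Hypothesis ($\Sigma$3) holds with any normalized nonnegative $\psi\in C_c^\infty(D\setminus\overline{D_0})$. The values of $\Sigma$ are compact and convex. Its graph is weakly sequentially closed, because the norm is weakly lower semicontinuous. Thus \eqref{rod} satisfies all the hypotheses of \cite[Theorem 4.1]{KDP} except the invertibility of $B$.

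Take $\rho(r)=\min\{1,r^p\}$ with $p\ge1$, and let $a>0$.
\begin{itemize}
\item[(1)] For every such $p$, the rod is approximately controllable, by Proposition \ref{approx}.
\item[(2)] For $p>2$, it is null controllable, by Theorem \ref{upper} with $\varphi(n)=1+(p-2)n$.
\item[(3)] For $1\le p\le2$, no $x_0\ne0$ can be driven to zero almost surely by a control in any $\cU_m$, however the intensity $b(t)$ is selected. This is Theorem \ref{lower} with $\varphi\equiv1$.
\item[(4)] For $1<p\le2$, every $x_0$ can nevertheless be driven to zero almost surely with pathwise finite energy, and with probability at least $1-\epsilon$ with finite expected energy. This is Proposition \ref{pathwise}.
\end{itemize}
The integral test locates the transition more precisely. Let $0<\alpha\le1$, and take the gauge with
\[
\rho(r)=r^2\exp\big(-(1+\log(1/r))^\alpha\big),\qquad 0<r\le1 .
\]
By Corollary \ref{main}, the rod is then null controllable if and only if $\alpha>1/2$.

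\section{Appendix}

We prove Lemma \ref{exist} by the standard Moreau--Yosida approximation.

\begin{proof}[Proof of Lemma \ref{exist}]
For an integer $n>2M$, the function $y\mapsto F(t,y)-\frac n2\norm{y-x}^2$ is continuous and strongly concave. Let $p_n(t,x)$ be its unique maximizer. It is measurable in $t$, being the limit of approximate maximizers chosen measurably from a countable dense set. The optimality condition reads
\[
f_n(t,x):=n\big(p_n(t,x)-x\big)\in\partial F\big(t,p_n(t,x)\big).
\]
Hence $\norm{f_n}\le M$ and $\norm{p_n(t,x)-x}\le M/n$. By \eqref{onesided}, $p_n(t,\cdot)$ is $2$-Lipschitz, and
\begin{equation}\label{yosida}
\ip{f_n(t,x)-f_k(t,x')}{x-x'}\le2M\norm{x-x'}^2+C\big(n^{-1}+k^{-1}\big).
\end{equation}

The equation
\[
dq_n=\big(Aq_n+Bu+f_n(t,q_n)\big)dt+\sigma_0(t,q_n)\,dW
\]
has Lipschitz coefficients, so it has a unique mild solution with the given initial value \cite[Chapter 7]{DZ}. The energy inequality for $q_n-q_k$, together with \eqref{yosida} and Gronwall's lemma, gives
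\[
\sup_t\E\norm{q_n(t)-q_k(t)}^2\le C\big(n^{-1}+k^{-1}\big).
\]
So $q_n$ converges to some $q$ in $C([s,s'],L^2(\Omega,X))$. Along a subsequence, $p_n(t,q_n)\to q$ almost everywhere on $[s,s']\times\Omega$, and $f_n(\cdot,q_n)$ converges weakly in $L^2_{\mathbb{F}}([s,s'],X)$ to some $f$. Passing to the limit gives the mild formula with $f$ and $\sigma_0(\cdot,q)$. In particular, $q$ has a continuous version.

By Mazur's lemma, convex combinations of the tails of the sequence $f_n(\cdot,q_n)$ converge to $f$ almost everywhere. Hence, almost everywhere and for all $v\in X$,
\[
\ip{f}{v}\le\limsup_{n}F^0\big(t,p_n(t,q_n);v\big)\le F^0(t,q;v).
\]
This means that $f\in\partial F(t,q)$.
\end{proof}

\end{document}
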